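# Disjunctions on Which Every Compact, Complete Cut Generating Linear Program Has Weak Basic Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** A basic solution of the Cut Generating Linear Program (CGLP) may give a cut that is dominated, or that does not even touch the disjunctive hull. Reverse polar formulations guarantee supporting hyperplanes at their optima. We show that, in the worst case, no compact reformulation extends this guarantee to all basic solutions. We allow any linear program, with any variables and real coefficients, that yields valid inequalities of bounded violation and is *complete*, meaning that it can produce every facet separating the given point. We construct a two-term complementarity disjunction over an unbounded polyhedron of size $N$ on which every such program with at most $2^{cN^{1/7}}$ inequalities has exponentially many basic cuts that miss the hull. Raising their right-hand sides multiplies their violation by a factor that can be prescribed, and $c>0$ depends only on that factor. For the split on the only binary variable of a bounded mixed 0–1 program, the same bounds hold for basic cuts that are strengthened by lowering the coefficient of one nonnegative variable. If the program keeps the Farkas multipliers, as every normalization of the usual CGLP does, then bounded splits also force a basic cut that misses the hull, up to size $2^{c\sqrt N}$.

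**Keywords** cutting planes · lift-and-project · normalization · extended formulations

## 1 Introduction

Let $P=\{x:\tilde Ax\ge\tilde b\}$ be the linear relaxation of a mixed 0–1 program, and let $\bar x$ be an optimal vertex at which a binary variable $x_k$ is fractional. Lift-and-project (Balas et al., 1993) separates $\bar x$ from the disjunctive hull $P^k$, which is the convex hull of the points of $P$ with $x_k\in\{0,1\}$. It looks for an inequality $\alpha^Tx\ge\beta$ together with Farkas multipliers certifying validity on both terms:

$$
\alpha=\tilde A^Tu-u_0e_k=\tilde A^Tv+v_0e_k,\qquad \beta=\tilde b^Tu=\tilde b^Tv+v_0,\qquad u,v,u_0,v_0\ge0. \tag{C$_k$}
$$

Adding a normalization and an objective function to this cone gives a Cut Generating Linear Program (CGLP).

The multipliers make the CGLP compact, but they also create basic solutions that are poor cuts. Fischetti et al. (2011) showed that such a cut may be dominated and may fail to support $P^k$, even when it is optimal for the standard normalization. Several formulations therefore measure cuts against a point $p\in P^k$ (Balas and Perregaard, 2002; Cadoux and Lemaréchal, 2013; Conforti and Wolsey, 2019). Among them, the Reverse Polar CGLP (RP-CGLP) of Serra (2020) fixes the violation $\beta-\alpha^T\bar x$ to 1 and minimizes $\alpha^Tp-\beta$. Its optima define supporting hyperplanes, for splits as well as for general disjunctions. Its feasible set does not depend on $p$, so one linear program serves as a source of many cuts.

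That guarantee covers only optimal solutions. Implementations that pivot among basic solutions commonly stop after a limited number of pivots (Balas and Perregaard, 2003; Balas and Bonami, 2009), and one may also want to use the objective for other purposes, such as sparsity. The ideal formulation would have a feasible set that contains all facet-defining cuts and has no weak cut among its vertices. It could use a new normalization, additional constraints, or variables unrelated to Farkas multipliers. Can such a formulation be compact?

### 1.1 Contribution

We prove that in general it cannot. Consider any linear program that yields valid inequalities of bounded violation and can produce all facets separating $\bar x$. On explicit instances, either its size is exponential in a fixed power of the instance size, or it has the following defects.

- For a two-term complementarity disjunction over an unbounded polyhedron, exponentially many basic cuts do not support the hull (Theorem 1).
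- For a 0–1 split over a polytope, exponentially many basic cuts are dominated by a cut that differs in one prescribed coefficient (Theorem 2).
- For a 0–1 split over a polytope, if the program keeps the Farkas multipliers, some basic cut does not support the hull (Theorem 3).

In each case, the violation of the cut is an arbitrarily small prescribed fraction of the violation after strengthening. The bounds are unconditional, and the linear program may be tailored to the instance with unlimited computation.

The main difficulty is that an arbitrary reformulation has no multipliers to reason about. We show that the capacity constraints of an assignment problem force every small formulation to contain a substitute for them. This gives a concave function with a compact linear programming description whose hypograph has no compact extension with all vertices over the graph (Theorem 4).

### 1.2 Organization

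Section 2 defines the formulations and states the results on cuts. Section 3 proves two lemmas on small polyhedra, and Section 4 uses them to prove Theorem 4. Section 5 builds the disjunctions. Section 6 discusses related work, and Section 7 concludes.

## 2 Weak Cuts from Arbitrary Reformulations

Let $\mathcal D$ be a full-dimensional polyhedron and let $\bar x\notin\mathcal D$. A *cut* is an inequality $\alpha^Tx\ge\beta$ that is valid for $\mathcal D$ and has positive violation $\beta-\alpha^T\bar x$. When counting cuts, we identify positive multiples.

**Definition 1** A *complete CGLP* for $(\mathcal D,\bar x)$ is a pointed polyhedron $Q$ with an affine map $z\mapsto(\alpha(z),\beta(z))$ such that:

1. every $z\in Q$ gives an inequality valid for $\mathcal D$;
2. the violation is bounded above on $Q$;
3. every facet-defining cut is a positive multiple of the inequality given by some $z\in Q$.

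Its *size* is the number of inequalities describing $Q$. Equations and variables are not counted. A *basic cut* is a cut given by a vertex of $Q$. When $\mathcal D=P^k$, the CGLP *keeps the multipliers* if its map extends to an affine map from $Q$ into the cone $(\mathrm C_k)$.

The CGLP with the standard normalization and RP-CGLP are both complete and keep the multipliers. Completeness is also necessary if one feasible set is to give the reverse polar cut for every $p$, because each facet-defining cut is the unique optimal cut for some $p$ (Serra, 2020).

Throughout, $n\ge2$ and $L\ge1$ are integers and $\varepsilon=1/(2L)$. In the following theorems, $P$ is rational and has encoding length polynomial in $n$ and $L$. The point $\bar x$ is the unique minimizer of a linear function over $P$, and the disjunctive hull is full-dimensional.

**Theorem 1** *There is a pointed, unbounded polyhedron $P$ with $O(n^7L^4)$ variables and constraints, including two nonnegative variables $t_1,t_2$, with the following property. Let $\mathcal D$ be the closed convex hull of $\{x\in P:t_1\le0\text{ or }t_2\le0\}$. Every complete CGLP for $(\mathcal D,\bar x)$ of size at most $e^{n/512}-2$ has at least $2^{n^7L^4}$ basic cuts that do not support $\mathcal D$. In each of them, the right-hand side can be raised so that the cut remains valid and its violation grows by a factor greater than $L$.*

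**Theorem 2** *There is a polytope $P$ with $O(n^7L^4)$ variables and constraints, including one binary variable $x_k$ and a nonnegative variable $t$, with the following property. Every complete CGLP for $(P^k,\bar x)$ of size at most $e^{n/512}-2$ has at least $2^{n^7L^4}$ dominated basic cuts. In each of them, the coefficient of $t$ can be lowered so that the cut remains valid and its violation grows by a factor greater than $L$.*

**Theorem 3** *There is a polytope $P$ with $O(n^2)$ variables and constraints, including one binary variable $x_k$, with the following property. Every complete CGLP for $(P^k,\bar x)$ that keeps the multipliers and has size less than $e^{n/32}-2$ has a basic cut that does not support $P^k$. Its right-hand side can be raised so that the cut remains valid and its violation grows by a factor greater than $L$.*

For fixed $L$ and instances of size $N$, the size bounds are $2^{\Omega(N^{1/7})}$ in the first two theorems and $2^{\Omega(\sqrt N)}$ in the third. With $L=n$, the first two give cuts that are weak by a factor $\Omega(N^{1/11})$, up to size $2^{\Omega(N^{1/11})}$.

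## 3 Fractional Vertices of Small Formulations

Let $Q$ be a nonempty polyhedron described by equations and $R-1$ inequalities. For $z\in Q$, let $\sigma(z)\in\mathbb R^R_+$ list the constant 1 and the slacks of those inequalities. We use the affine Farkas lemma in this form: every affine function that is nonnegative on $Q$ equals $\nu^T\sigma(z)$ on $Q$ for some $\nu\ge0$.

Positive parts $(\cdot)_+$ and absolute values of vectors are taken coordinatewise. Random subsets are uniform unless stated otherwise.

The first lemma is a version of the information-theoretic argument for set disjointness (Bar-Yossef et al., 2004; Braverman and Moitra, 2013; Braun and Pokutta, 2016). We include its proof.

**Lemma 1** *Let $f(S),g(S)\in\mathbb R^R_+$ be given for all $S\subseteq[n]$, with $f(S)^Tg(T)=1$ whenever $S\cap T=\emptyset$. Choose $j\in[n]$ and $D\subseteq[n]\setminus\{j\}$ uniformly at random. Let $f^{\rm out}$ and $f^{\rm in}$ be the averages of $f(S)$ and $f(S\cup\{j\})$ over $S\subseteq D$. Let $g^{\rm out}$ and $g^{\rm in}$ be the averages of $g(T)$ and $g(T\cup\{j\})$ over $T\subseteq[n]\setminus(D\cup\{j\})$. Then*

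$$
\Delta:=(f^{\rm in}-f^{\rm out})_+^T\,g^{\rm out}+(f^{\rm out})^T(g^{\rm out}-g^{\rm in})_+
$$

*satisfies $\mathbb E\,\Delta\le\sqrt{8\ln R/n}$. Moreover, in every coordinate $\rho$,*

$$
f^{\rm in}_\rho(g^{\rm out}_\rho-g^{\rm in}_\rho)_+\le(f^{\rm in}_\rho-f^{\rm out}_\rho)_+\,g^{\rm out}_\rho+f^{\rm out}_\rho(g^{\rm out}_\rho-g^{\rm in}_\rho)_+. \tag{1}
$$

*Proof* Fix $D_0\subseteq[n]$. Draw $X\subseteq[n]$, and then draw $Z\in[R]$ with

$$
\Pr[Z=\rho\mid X]=f_\rho(X\cap D_0)\,g_\rho(X\setminus D_0).
$$

The indicators $X_j$ are independent, so the mutual informations satisfy $\sum_jI(X_j;Z)\le I(X;Z)\le\ln R$.

Let $d_j(D_0)$ be the total variation distance between the laws of $Z$ given $X_j=0$ and given $X_j=1$. Each law is at distance $d_j(D_0)/2$ from the law of $Z$. Pinsker's inequality gives $I(X_j;Z)\ge d_j(D_0)^2/2$. Hence the average of $d_j(D_0)$ over $j$ is at most $\sqrt{2\ln R/n}$.

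Put $D=D_0\setminus\{j\}$. Given $X_j=0$, the law of $Z$ is $(f^{\rm out}_\rho g^{\rm out}_\rho)_\rho$. Given $X_j=1$, it is $(f^{\rm in}_\rho g^{\rm out}_\rho)_\rho$ if $j\in D_0$, and $(f^{\rm out}_\rho g^{\rm in}_\rho)_\rho$ otherwise. Thus $\Delta=d_j(D\cup\{j\})+d_j(D)$, and averaging gives the bound.

Inequality (1) follows from $f^{\rm in}\le(f^{\rm in}-f^{\rm out})_++f^{\rm out}$ and $(g^{\rm out}-g^{\rm in})_+\le g^{\rm out}$. □

Now let $\Gamma_0$ be the polytope of points $(a,w)$ with

$$
a\in[0,1]^n,\qquad 0\le w_{hl}\le1,\qquad w_{hl}\ge a_h+a_l-1\qquad(1\le h<l\le n).
$$

Such a point is *canonical* if $a$ is binary and $w_{hl}=a_ha_l$ for all $h<l$. Let

$$
\delta(a)=\sum_{h=1}^n\min\{a_h,1-a_h\},
$$

the $\ell_1$ distance from $a$ to $\{0,1\}^n$. The next lemma shows that a small polyhedron covering the canonical points has vertices far from integral. It remains true if we disregard vertices at which some penalty $\eta$ is large, provided that $\eta$ is small on average over the canonical points.

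**Lemma 2** *There is a distribution $\mathcal S$ on the subsets of $[n]$ with the following property. Let $Q$ be a pointed polyhedron with $R-1$ inequalities and an affine map into $\Gamma_0$. For each $S\subseteq[n]$, let $z_S\in Q$ map to the canonical point with $a=\mathbf 1_S$. Let $\eta$ be an affine function that is nonnegative on $Q$. If $\delta(a)\le1+\eta$ at every vertex of $Q$, then*

$$
\frac12\le\sqrt{\frac{8\ln R}{n}}+\frac14\,\mathbb E_{S\sim\mathcal S}\,\eta(z_S).
$$

*Proof* For $T\subseteq[n]$, consider the function used by Fiorini et al. (2015),

$$
\ell_T(a,w)=1-\sum_{h\in T}a_h+2\sum_{h<l,\ h,l\in T}w_{hl}.
$$

Its value at $z_S$ is $(1-|S\cap T|)^2$. For any point of $\Gamma_0$, let $T'=\{h\in T:a_h>1/2\}$. Using $w_{hl}\ge a_h+a_l-1$ within $T'$ and $w_{hl}\ge0$ elsewhere, we obtain

$$
\ell_T+\delta(a)\ge1+(|T'|-2)\sum_{h\in T'}(2a_h-1)\ge0.
$$

Therefore $\ell_T+1+\eta\ge0$ at the vertices of $Q$. Along a recession direction, $(a,w)$ is constant and $\eta$ does not decrease. The inequality thus holds on all of $Q$, and $\ell_T+1+\eta=g(T)^T\sigma$ on $Q$ for some $g(T)\ge0$.

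Put $f(S)=\sigma(z_S)/(2+\eta(z_S))$. Then $f(S)^Tg(T)=1$ if $S\cap T=\emptyset$. If $|S\cap T|=1$, then

$$
f(S)^Tg(T)=\frac{1+\eta(z_S)}{2+\eta(z_S)}\le\frac12+\frac{\eta(z_S)}4.
$$

Apply Lemma 1, and let $\mathcal S$ be the law of $S\cup\{j\}$ for random $j$, $D$ and $S\subseteq D$. By (1),

$$
1-(f^{\rm in})^Tg^{\rm in}=(f^{\rm in})^T(g^{\rm out}-g^{\rm in})\le\Delta.
$$

Taking expectations proves the claim. □

## 4 Vertices Below the Graph

We will use a point $\gamma$ of a polytope as the left-hand side of a cut, and a concave function $\kappa(\gamma)$ as its best right-hand side. We want to force vertices with $\beta<\kappa(\gamma)$.

The pair $(\Gamma_0,\delta)$ does not suffice. Consider the system

$$
(a,w)\in\Gamma_0,\qquad\beta=\sum_hd_h,\qquad d_h\le a_h,\qquad d_h\le1-a_h. \tag{2}
$$

All of its vertices, fractional or not, satisfy $\beta=\delta(a)$. If we add $d\ge0$, then the face $d=0$ has vertices below the graph. We need a function for which something like that face is present in every small formulation.

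### 4.1 An Assignment Function

Let $m=n^3L^2+1$. There are $m$ machines $i$ and $m$ jobs $j$. Let $\Gamma$ be the polytope of points $\gamma=(a,w,c,(a^{ij}),(\theta^{ij}))$ with

$$
(a,w)\in\Gamma_0,\qquad c\in[0,1]^m,\qquad a^{ij},\theta^{ij}\in[0,1]^n,
$$

$$
|a^{ij}_h-a_h|\le\theta^{ij}_h,\qquad|a^{ij}_h+a_h-1|\le1-\theta^{ij}_h\qquad\text{for all }i,j,h.
$$

If $\theta^{ij}_h=0$ then $a^{ij}_h=a_h$, and if $\theta^{ij}_h=1$ then $a^{ij}_h=1-a_h$. Hence

$$
\theta^{ij}\in\{0,1\}^n\quad\Longrightarrow\quad\delta(a^{ij})=\delta(a). \tag{3}
$$

Assigning job $j$ to machine $i$ costs $\delta(a^{ij})$, and leaving it unassigned costs $c_j$. Define

$$
\kappa(\gamma)=\min_M\Big\{\sum_{(i,j)\in M}\delta(a^{ij})+\sum_{j\text{ unassigned in }M}c_j\Big\},
$$

where $M$ ranges over all matchings between machines and jobs.

Let $\mathbf a=(\hat a,(\hat a^{ij}))$ be a collection of vectors in $\{0,1\}^n$, and let $S\subseteq[m]$. They determine a *canonical* point $\gamma(\mathbf a,S)\in\Gamma$ by

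$$
a=\hat a,\quad w_{hl}=\hat a_h\hat a_l,\quad c=\mathbf 1_S,\quad a^{ij}=\hat a^{ij},\quad\theta^{ij}=\hat a^{ij}\oplus\hat a,
$$

where $\oplus$ is addition modulo 2. A perfect matching shows that $\kappa=0$ at canonical points.

A *lift* is a pointed polyhedron $Q$ with an affine map $z\mapsto(\gamma,\beta)$ such that $\gamma\in\Gamma$ and $\beta\le\kappa(\gamma)$ on $Q$, and such that $(\gamma,0)$ is attained for every canonical $\gamma$. In particular, every pointed extension of the hypograph of $\kappa$ is a lift. A vertex of $Q$ is *low* if

$$
|\beta|<\varepsilon\qquad\text{and}\qquad\kappa(\gamma)\ge1.
$$

**Theorem 4** *If a lift has $R-1$ inequalities and $\ln R\le n/512$, then its low vertices have at least $2^{m^2n-1}$ distinct values of $\gamma$.*

### 4.2 Additivity of the Multipliers

Fix a lift $Q$. For every $\mathbf a$ and $S$, fix a point $z(\mathbf a,S)\in Q$ that maps to $(\gamma(\mathbf a,S),0)$.

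For a matching $M$, consider the function

$$
\sum_{(i,j)\in M}\|a^{ij}-\hat a^{ij}\|_1+\sum_{j\text{ unassigned in }M}c_j-\beta. \tag{4}
$$

It is affine on $Q$, because the $\ell_1$ distance to a binary vector is affine on the unit cube. It is also at least $\kappa(\gamma)-\beta\ge0$. We can therefore write it as $\nu(M)^T\sigma$ with $\nu(M)\ge0$. We fix one representation for each such function, so that **$\nu(M)$ depends on $\mathbf a$ only through the vectors $\hat a^{ij}$ with $(i,j)\in M$**. At $z(\mathbf a,S)$, function (4) equals the number of jobs of $S$ that $M$ leaves unassigned.

A *collision* is a triple $(\phi,j_1,j_2)$, where $\phi$ maps jobs to machines and $j_1\ne j_2$ are the only two jobs with a common image. If $T\subseteq[m]$ contains $j_1$ or $j_2$, then

$$
M_T=\{(\phi(j),j):j\notin T\}
$$

is a matching, and its unassigned jobs are those of $T$.

Choose a collision uniformly at random. Put $J=[m]\setminus\{j_1,j_2\}$ and choose $D\subseteq J$ at random. For nonempty $I\subseteq\{j_1,j_2\}$, define

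$$
f^I=\mathop{\rm avg}_{S_0\subseteq D}\ \sigma\big(z(\mathbf a,S_0\cup I)\big),\qquad g^I=\mathop{\rm avg}_{T_0\subseteq J\setminus D}\ \nu(M_{T_0\cup I}).
$$

We abbreviate the three choices of $I$ by the superscripts $1$, $2$ and $12$. Since $S_0$ and $T_0$ are disjoint,

$$
(f^I)^Tg^{I'}=|I\cap I'|. \tag{5}
$$

The next lemma says that the multipliers for leaving both jobs unassigned are nearly the sum of the multipliers for leaving each one unassigned.

**Lemma 3** *Let $\mu=|g^{12}-g^1-g^2|$. For every fixed $\mathbf a$,*

$$
\mathbb E\,\mu^Tf^{12}\le4\sqrt{8\ln R/(m-1)}.
$$

*Proof* For $i\in\{1,2\}$, let

$$
\Delta_i=(f^{12}-f^i)_+^T\,g^i+(f^i)^T(g^i-g^{12})_+,
$$

and let $\Delta_{i,\rho}$ be the contribution of coordinate $\rho$.

Condition on $j_1$ and on the restriction of $\phi$ to $[m]\setminus\{j_1\}$, which is injective. Every choice of $j_2\ne j_1$ completes these data to exactly one collision, so $j_2$ is still uniform. For $S,T\subseteq[m]\setminus\{j_1\}$, put

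$$
f(S)=\sigma\big(z(\mathbf a,S\cup\{j_1\})\big),\qquad g(T)=\nu(M_{T\cup\{j_1\}}).
$$

These vectors do not depend on $j_2$, and $f(S)^Tg(T)=1$ when $S$ and $T$ are disjoint. Apply Lemma 1 on this ground set of size $m-1$, with $j=j_2$. Its vectors $f^{\rm out},f^{\rm in},g^{\rm out},g^{\rm in}$ are our $f^1,f^{12},g^1,g^{12}$. Thus $\mathbb E\,\Delta_1\le\sqrt{8\ln R/(m-1)}$. By symmetry, the same holds for $\Delta_2$.

We claim that, in every coordinate,

$$
f^{12}_\rho\,(g^1_\rho+g^2_\rho-g^{12}_\rho)_+\le\Delta_{1,\rho}+\Delta_{2,\rho}. \tag{6}
$$

By (5) we have $(f^1)^Tg^2=0$, so there are two cases.

- If $g^2_\rho=0$, then the left side of (6) is at most $\Delta_{1,\rho}$ by (1).
- If $f^1_\rho=0$, then $f^{12}_\rho g^1_\rho=\Delta_{1,\rho}$. Also $f^{12}_\rho(g^2_\rho-g^{12}_\rho)_+\le\Delta_{2,\rho}$ by (1). Adding these gives (6).

Finally, (5) gives $(f^{12})^T(g^1+g^2-g^{12})=0$. The positive and negative parts of this sum have equal weight, so $\mu^Tf^{12}\le2(\Delta_1+\Delta_2)$. □

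Each of $g^1$, $g^2$ and $g^{12}$ represents a function in which $\beta$ has coefficient $-1$. Consequently $\beta$ does not cancel in $g^{12}-g^1-g^2$. On a suitable face, $\mu^T\sigma$ will bound $|\beta|$ while nearly vanishing at canonical points. It takes the place of the variables $d\ge0$ discussed after (2).

### 4.3 A Random Face

*Proof of Theorem 4* Choose $\mathbf a$ uniformly at random. Independently, choose a collision, a set $D\subseteq J$ and a set $S_0\subseteq D$. Put $S=S_0\cup\{j_1,j_2\}$. Let $\omega$ consist of the collision, $D$, $S$, and the $m^2$ binary vectors

$$
\chi^{ij}=\begin{cases}\hat a^{ij}&\text{if }i=\phi(j),\\ \hat a^{ij}\oplus\hat a&\text{otherwise.}\end{cases}
$$

These vectors are uniform and independent, whatever the other data in $\omega$ and whatever $\hat a$. In particular, $\omega$ is independent of $\hat a$, and together they determine $\mathbf a$. The vector $\mu$ is determined by $\omega$ alone, because the matchings $M_T$ use only pairs $(\phi(j),j)$.

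Let $Q_\omega$ be the set of points of $Q$ at which

$$
c=\mathbf 1_S,\qquad a^{ij}=\chi^{ij}\ \text{ for }i=\phi(j),\qquad\theta^{ij}=\chi^{ij}\ \text{ for }i\ne\phi(j). \tag{7}
$$

This is a face of $Q$, since (7) fixes coordinates of $\gamma$ at their bounds. It has three properties.

*First, $\kappa(\gamma)\ge\min\{1,\delta(a)\}$ on $Q_\omega$.* No matching assigns both $j_1$ and $j_2$ to the machine $\phi(j_1)=\phi(j_2)$. One of them is therefore left unassigned at cost 1, or is assigned to another machine at cost $\delta(a)$ by (3).

*Second, $\mu^T\sigma\ge|\beta|$ on $Q_\omega$.* By (4) and (7), $(g^I)^T\sigma=|I|-\beta$ on this face. Hence $(g^{12}-g^1-g^2)^T\sigma=\beta$, and the claim follows from $\sigma\ge0$.

*Third, $Q_\omega$ covers the canonical points of $\Gamma_0$ with small average penalty.* For every $\hat a\in\{0,1\}^n$, the face contains the point $z_{\omega,\hat a}=z(\mathbf a,S)$, where $\mathbf a$ is determined by $\omega$ and $\hat a$. Averaging $\sigma(z(\mathbf a,S))$ over $S_0$ gives $f^{12}$. Since Lemma 3 holds for every $\mathbf a$, we have, for every fixed $\hat a$,

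$$
\mathbb E_\omega\,\mu^T\sigma(z_{\omega,\hat a})\le4\sqrt{\frac{8\ln R}{n^3L^2}}=\frac{4\psi}{nL},\qquad\text{where }\ \psi=\sqrt{\frac{8\ln R}{n}}\le\frac18. \tag{8}
$$

Let $\mathcal E$ be the event that $Q_\omega$ has no low vertex, and put $\eta=nL\,\mu^T\sigma$. On $\mathcal E$, the first property shows that each vertex of $Q_\omega$ has $\delta(a)<1$ or $|\beta|\ge\varepsilon$. In the latter case, the second property gives $\eta\ge n/2\ge\delta(a)$.

Lemma 2 therefore applies to $Q_\omega$, which is described by the inequalities of $Q$ and further equations. On $\mathcal E$, it yields

$$
\frac12\le\psi+\frac14\,\mathbb E_{S'\sim\mathcal S}\,\eta(z_{\omega,\mathbf 1_{S'}}).
$$

The right side is nonnegative for every $\omega$, and its expectation is at most $2\psi$ by (8). Thus $\Pr[\mathcal E]\le4\psi\le1/2$.

So $Q_\omega$ contains a low vertex of $Q$ with probability at least $1/2$. A fixed $\gamma$ satisfies (7) with probability at most $2^{-m^2n}$, which gives the count. □

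## 5 Constructing the Disjunctions

### 5.1 From Functions to Valid Inequalities

The assignment problem has a totally unimodular constraint matrix. By duality, $\kappa(\gamma)$ is the maximum of $\sum_jq_j-\sum_i\pi_i$ over $q,\pi,d\ge0$ subject to

$$
q_j\le c_j,\qquad q_j-\pi_i\le\sum_hd^{ij}_h,\qquad d^{ij}_h\le a^{ij}_h,\qquad d^{ij}_h\le1-a^{ij}_h.
$$

Add the constraints of $\Gamma$, multiply all constant terms by a new variable $\tau\ge0$, and introduce slack variables. This gives

$$
\kappa(\gamma)=\max\{b^T\xi:\ \xi\ge0,\ B\xi=0,\ E\xi=(1,\gamma)\}. \tag{9}
$$

Here $E$ selects the coordinates $(\tau,\gamma)$ of $\xi$, and $b$ has entries in $\{0,\pm1\}$. The matrix $B$ has $O(m^2n)=O(n^7L^4)$ rows and columns, with entries in $\{0,\pm1,\pm2\}$.

The same construction applies to the pair $(\Gamma_0,\delta)$, starting from (2) with $d\ge0$. In that case, $B$ has $O(n^2)$ rows and columns, and $b\ge0$.

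For either pair, let

$$
K=\{(y,\lambda):E^Ty+B^T\lambda\ge b\},
$$

and let $Y$ be the projection of $K$ onto $y$. Put $\bar y=(-\varepsilon,0,\dots,0)$. The inequality $(1,\gamma)^Ty\ge\beta$ has violation $\beta+\varepsilon$ at $\bar y$. We call it *canonical* if $\gamma$ is canonical and $\beta=0$. We write $V(\cdot)$ for the cone of valid inequalities of a polyhedron.

**Lemma 4** *The set $K$ is nonempty. The cone $V(Y)$ is generated by $0\ge-1$ and the inequalities $(1,\gamma)^Ty\ge\beta$ with $\gamma\in\Gamma$ and $\beta\le\kappa(\gamma)$. It is pointed, and each canonical inequality spans an extreme ray. The same holds for $(\Gamma_0,\delta)$.*

*Proof* For $\gamma\in\Gamma$, the dual of (9) is $\min\{(1,\gamma)^Ty:(y,\lambda)\in K\}$. It is therefore feasible and has value $\kappa(\gamma)$.

If $\alpha^Ty$ is bounded below on $K$, then $\alpha=E\xi$ for some $\xi\ge0$ with $B\xi=0$. These constraints include $0\le\gamma\le\tau\mathbf 1$. Thus $\alpha$ is zero or a positive multiple of a point of $\{1\}\times\Gamma$. This describes $V(Y)$ and shows that it is pointed.

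A canonical $\gamma$ is binary, hence a vertex of $\Gamma$, and it has $\kappa(\gamma)=0$. So its inequality is extreme. □

Let $Q$ be a complete CGLP of size $r$ for $(\mathcal D,\bar x)$. Its homogenization $\hat Q$, the closed cone generated by $Q\times\{1\}$, is pointed and is described by equations and $r+1$ inequalities. The map of the CGLP extends to a linear map from $\hat Q$ into $V(\mathcal D)$. By a *slice*, we mean the intersection of a face of $\hat Q$ with a hyperplane that avoids the origin.

**Lemma 5** *If a vertex of a slice gives a cut, then that cut is a positive multiple of a basic cut of $Q$.*

*Proof* The vertex lies on an extreme ray of $\hat Q$, which comes from a vertex or from a recession direction of $Q$. A recession direction cannot have positive violation, because the violation is bounded above on $Q$. □

We also use a standard fact. If some face of $V(\mathcal D)$ is pointed, then so is $V(\mathcal D)$. In that case, $\mathcal D$ is full-dimensional, and every cut that spans an extreme ray of $V(\mathcal D)$ defines a facet.

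**Lemma 6** *Let $Y$ be built from $(\Gamma,\kappa)$. Suppose that a linear isomorphism maps $V(Y)$ onto a face $V_0$ of $V(\mathcal D)$ and turns violation at $\bar y$ into violation at $\bar x$. Then every complete CGLP for $(\mathcal D,\bar x)$ of size at most $e^{n/512}-2$ has at least $2^{n^7L^4}$ basic cuts corresponding to inequalities $(1,\gamma)^Ty\ge\beta$ with $|\beta|<\varepsilon$ and $\kappa(\gamma)\ge1$. Replacing $\beta$ by 1 keeps each of them valid and multiplies its violation by more than $L$.*

*Proof* By Lemma 4, the canonical inequalities correspond to facet-defining cuts for $\mathcal D$, so the CGLP produces them. Take the face of $\hat Q$ that maps into $V_0$, and slice it by requiring the first coefficient of the corresponding inequality for $Y$ to equal 1. By Lemma 4, this slice is a lift with $r+1$ inequalities.

Theorem 4 with $R=r+2$ gives low vertices with at least $2^{m^2n-1}\ge2^{n^7L^4}$ distinct values of $\gamma$. Their violations lie in $(0,2\varepsilon)$, so they give basic cuts by Lemma 5. Replacing $\beta$ by $1\le\kappa(\gamma)$ raises the violation to $1+\varepsilon>2\varepsilon L$. □

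Taking $\mathcal D=Y$ already gives the conclusion of Theorem 1 for Benders feasibility cuts, which separate from the projection of $K$.

### 5.2 The Three Instances

In each instance we specify a polyhedron $P'$ and a point $\bar x'\in P'$. We then add one variable $s$ and set

$$
P=\{(x',s):x'\in P',\ \|x'-\bar x'\|_\infty\le s\le U\},\qquad\bar x=(\bar x',0).
$$

Thus $P$ is pointed, $\bar x$ is the unique minimizer of $s$, and $P$ is bounded when $U$ is finite.

*Proof of Theorem 1* Use the pair $(\Gamma,\kappa)$. Let $y^0$ have ones in the coordinates that correspond to $c$ and zeros elsewhere. Since $(1,\gamma)^Ty^0=\sum_jc_j\ge\kappa(\gamma)$, Lemma 4 gives $y^0\in Y$. Let $U=\infty$, and define $P'$ in the variables $(t_1,t_2,y,\lambda)$ by

$$
t_1,t_2\ge0,\qquad E^Ty+B^T\lambda+2t_1\mathbf 1\ge b,\qquad\|y-y^0\|_\infty\le t_2.
$$

The point $\bar x'=(1,1,\bar y,0)$ belongs to $P'$.

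Increasing $s$ preserves both terms of the disjunction. Increasing $t_2$ preserves the term $t_1=0$, and increasing $t_1$ preserves the term $t_2=0$. Every valid inequality thus has nonnegative coefficients on these three variables. Let $V_0$ be the face on which all three coefficients vanish.

The projections of the two terms onto $(y,\lambda)$ are $K$ and $\{(y^0,\lambda):\lambda\text{ arbitrary}\}$. The second forces the coefficients of $\lambda$ to vanish on $V_0$. Since $y^0\in Y$, the face $V_0$ consists exactly of the inequalities in $y$ that are valid for $Y$. Lemma 6 applies, and $\beta$ is the right-hand side. □

*Proof of Theorem 2* Use the pair $(\Gamma,\kappa)$. Let $U=2$, and define $P'$ in the variables $(x_k,t,y,\lambda)$ by

$$
0\le x_k\le1,\qquad t\ge0,\qquad E^Ty+B^T\lambda+4x_k\mathbf 1\ge tb,\qquad\|(t,y)\|_\infty\le4(1-x_k).
$$

The point $\bar x'=(1/2,1,\bar y,0)$ belongs to $P'$. For $i\in\{0,1\}$, let $o^i\in P$ have $x_k=i$, $s=3/2$, and all other coordinates zero. Let $V_0$ be the face of valid inequalities that are tight at both points.

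The term $x_k=1$ has $t=0$ and $y=0$, and within it $\lambda$ and $s$ move freely near $o^1$. An inequality in $V_0$ therefore has zero coefficients on $\lambda$ and $s$. Tightness at both points then makes its right-hand side and its coefficient on $x_k$ zero. We can write it as

$$
\alpha^Ty-\beta t\ge0.
$$

Every inequality of this form holds on the term $x_k=1$. Near $o^0$, the term $x_k=0$ is described by $t\ge0$ and $E^Ty+B^T\lambda\ge tb$, which is the homogenization of $K$. Hence the inequality is valid for $P^k$ exactly when $\alpha^Ty\ge\beta$ is valid for $Y$.

Violations agree because $t=1$ at $\bar x$. Lemma 6 applies, and raising $\beta$ means lowering the coefficient of $t$. □

*Proof of Theorem 3* Use the pair $(\Gamma_0,\delta)$. Define $P'$ in the variables $(x_k,y,\lambda^0,\lambda^1)$ by $0\le x_k\le1$ and

$$
E^Ty+B^T\lambda^0+4x_k\mathbf 1\ge b\quad\text{(block 0)},\qquad E^Ty+B^T\lambda^1+4(1-x_k)\mathbf 1\ge b\quad\text{(block 1)}.
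$$

The point $\bar x'=(1/2,\bar y,0,0)$ belongs to $P'$. Both terms have $y\in Y$, so every inequality valid for $Y$ is valid for $P^k$.

For each canonical $\gamma^*$, define $y^*$ by requiring $(1,\gamma)^Ty^*=2\|\gamma-\gamma^*\|_1$ on the unit cube. Since $\delta(a)\le\|\gamma-\gamma^*\|_1$, Lemma 4 shows that $y^*\in Y$. It also shows that the members of $V(Y)$ tight at $y^*$ are the nonnegative multiples of the canonical inequality for $\gamma^*$.

Choose $\lambda^*$ of polynomial encoding length with $(y^*,\lambda^*)\in K$, and put $o^i=(i,y^*,\lambda^*,\lambda^*,U-1)$. Choose $U$, also of polynomial encoding length, so that all constraints involving $s$ are slack at all these points. The only rows that can be tight at $o^i$ are then those of block $i$ and one bound on $x_k$.

Consider a valid inequality tight at $o^0$ and $o^1$. The variables $s$ and $\lambda^{1-i}$ move freely near $o^i$, so its coefficients on $s$, $\lambda^0$ and $\lambda^1$ vanish. So does its coefficient on $x_k$, the only coordinate in which the two points differ. It holds on a neighborhood of $(y^*,\lambda^*)$ in $K$ and is tight at that point, so it holds on all of $K$ by convexity. Thus each canonical inequality spans an extreme ray of $V(P^k)$. It defines a facet, and the CGLP produces it.

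Let $F$ be the face of $\hat Q$ on which:

- $u$ is supported on $x_k\ge0$ and on the rows of block 0 whose entry in $b$ is zero;
- $v$ is supported on $x_k\le1$ and on the rows of block 1 whose entry in $b$ is zero.

Every point of $\hat Q$ that gives a canonical inequality lies in $F$. Indeed, complementary slackness at $o^0$ confines $u$ to block 0 and $x_k\ge0$. Comparing constant terms on $x_k=0$ gives $b^Tu'=0$, where $u'$ is the part of $u$ on block 0. Since $b\ge0$, the support is as claimed. The argument for $v$ is the same, using $o^1$ and $x_k=1$.

At any point of $F$, the expressions in $u$ show that $\beta=0$ and that the coefficients of $\lambda^1$ and $s$ vanish. The expressions in $v$ show that the coefficients of $\lambda^0$ vanish and that the coefficient of $x_k$ equals $\beta$. The inequality is therefore $(Eu')^Ty\ge0$, with $u'\ge0$ and $Bu'=0$.

Slice $F$ by requiring the first coefficient of $y$ to equal 1. The slice has $r+1$ inequalities, maps into $\Gamma_0$, and covers the canonical points. Since $\ln(r+2)<n/32$, Lemma 2 with $\eta=0$ shows that it has a vertex with $\delta(a)>1$.

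That vertex gives the inequality $(1,\gamma)^Ty\ge0$, which has violation $\varepsilon$ and is a basic cut by Lemma 5. Its right-hand side can be raised to 1, which multiplies the violation by $2L+1$. □

## 6 Related Work

### 6.1 Normalizations

Fischetti et al. (2011) exhibit weak basic cuts of the usual cone and trace them to the multipliers and to redundant constraints. Balas and Perregaard (2002), Cadoux and Lemaréchal (2013), Conforti and Wolsey (2019) and Serra (2020) obtain supporting or facet-defining cuts at optimality. Brandenberg and Stursberg (2021) do so for Benders cuts. Balas and Kazachkov (2022) avoid multipliers by working with points and rays of relaxed terms, at the price of not reaching every facet.

These works analyze particular formulations. Our results show that, in the worst case, a compact formulation must either give up some facets or rely on its objective to avoid weak vertices.

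### 6.2 Extended Formulations

A CGLP is an extended formulation of a set of cuts, and our use of slack factorizations goes back to Yannakakis (1991). Conforti et al. (2020) bound the number of additional variables needed for a compact description of the hull of two polytopes.

The closest results restrict the vertices of an extension. Kaibel and Walter (2015) prove exponential bounds for extensions that are simple polytopes. Pashkovich and Weltge (2015) show that minimum-size extensions may need *hidden vertices*, which do not project to vertices.

In our setting, a hidden vertex is a basic cut that is not a facet. Such a cut can still be supporting, as system (2) illustrates. Theorem 4 allows degeneracy and any number of hidden vertices over the graph, and still forces vertices far below it. We know of no earlier lower bound of this kind.

### 6.3 Proof Techniques

Lemma 2 is an average-case form of the known lower bounds for approximating the correlation polytope (Braun et al., 2015; Braverman and Moitra, 2013; Braun and Pokutta, 2016). Comparing slack entries with different numbers of witnesses is an idea of Rothvoss (2017), developed in information-theoretic form by Göös et al. (2018). The use of matchings to encode disjointness recalls Raz and Wigderson (1992).

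In Rothvoss (2017) and Göös et al. (2018), the comparison shows that no small formulation exists. Here small formulations do exist. Lemma 3 uses the comparison to find an approximate linear relation that holds in all of them, and that relation locates a vertex.

## 7 Conclusion

Weak basic cuts are not caused merely by a poor normalization or by the use of Farkas multipliers. On the disjunctions constructed here, they occur in every compact and complete CGLP. A formulation such as RP-CGLP avoids them through its objective function, and no compact, complete feasible set can provide that protection alone.

The results are worst-case statements about vertices. They do not say that a given pivot rule visits a weak vertex. We have also not determined whether a 0–1 split can force non-supporting basic cuts in formulations that discard the multipliers: the dominated cuts of Theorem 2 still touch $P^k$, although only within the face $t=0$. That question and the best exponent in the size bounds remain open.
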